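# The Cost of Open Bidding in Tiered Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tiered clinching auction of Davis, Totschnig and Vetta allocates items of ordered quality efficiently and is ex-post incentive compatible. We ask how much welfare must be lost if sincere bidding is to be a dominant strategy when all bids are public and each bidder's minimum quality is private. We consider deterministic auctions, unbounded integer values and sufficiently many bidders. If tier $t$ has $q_t$ items and tier $L$ is the best, the answer depends on
$$\Lambda=\sum_{t=1}^L \frac{q_t}{q_t+\dots+q_L}.$$
For every supply, no obviously strategy-proof auction has approximation ratio below $\Lambda$. If bidders move simultaneously and choose among finitely many bids per round, no dominant-strategy auction with public bids has ratio below $(\Lambda+1)/2$. Both bounds allow arbitrary payments, and both hold for bidders with constant marginal values as well as for unit-demand bidders. With constant marginal values the bound $\Lambda$ is exact, and is attained by selling everything as one lot. With unit demand we give obviously strategy-proof auctions of ratio $L$ and $1+8\Lambda$. In both cases the optimal obviously strategy-proof ratio, in the worst case over markets with $L$ tiers, is exactly $L$.

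## 1 Introduction

An ascending auction publishes bids so that participants can follow the formation of prices. It thereby lets each bidder react to the others. Sincere bidding may then be optimal against sincere opponents without being optimal against all opponents.

Davis, Totschnig and Vetta [4] designed an ascending auction for markets, such as those for carbon offsets, in which items are graded and a buyer accepts any item above her own threshold. It is natural to hope that so simple a market has an auction that is efficient, open, and robust to arbitrary behaviour by the other bidders. We show that no deterministic auction with finitely many bids per round has all three properties when there are two or more tiers, thresholds are private, values are unbounded and bidders are numerous. We also measure the unavoidable loss.

### 1.1 Background: Incentives in Clinching Auctions

The tiered clinching auction extends the auction of Ausubel [1] for identical items and is related to the matroid auction of Bikhchandani et al. [3]. Its authors show that it reaches the VCG outcome and is ex-post incentive compatible. They obtain dominant strategies when bid information is withheld. With full bid information, they appeal instead to iterated elimination of dominated strategies [4, Section 7].

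A bidder's type in [4] consists of her tier and her marginal values, although the ascending auction takes the tiers as given. Suppose the tiers are indeed public, and each bidder has either unit demand or a constant marginal value. Then her only decision is when to leave the clock, and clinching gives full efficiency with very strong incentives. This is a special case of the deferred-acceptance auction for polymatroids of Gkatzelis, Markakis and Roughgarden [9].

We study the same two classes of bidders with private tiers, so the losses we find are caused by the tiers alone. For unit demand, this type space is that of the FedEx problem of Fiat et al. [8], with quality in place of delivery time.

### 1.2 Background: Dominant Strategies in Dynamic Auctions

Li [10] calls a mechanism *obviously strategy-proof* (OSP) if, wherever a bidder might first deviate, her worst outcome from sincere play is at least as good as her best outcome from deviating. Bade and Gonczarowski [2] ruled out efficient OSP auctions for additive bidders when losers pay nothing.

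The closest result to ours is due to Ron [12]. For $q$ heterogeneous items and $n$ arbitrary additive or unit-demand bidders, she shows that the best deterministic OSP ratio is $\min\{q,n\}$, assuming individual rationality and non-negative payments. That bound does not carry over to tiered markets, where we achieve ratio $O(\log q)$. Our lower bounds concern much smaller classes of valuations, make no assumption on payments, and extend beyond OSP. Unlike hers, they need many bidders and unbounded values.

For auctions with simultaneous public bids, Dobzinski, Ron and Vondrák [5] and Qiu [11] prove that dominant strategies can require exponential communication. Their hard valuations have exponentially long descriptions. Here a type is two numbers, and we place no limit on total communication.

We borrow three ideas. The use of opponents who react to a deviation comes from [14, 5], and the resulting principle that a winning low type forces a guarantee for a higher type appears in [5, 11, 12]. Cancelling payments by adding two incentive constraints is the two-cycle condition of Ferraioli et al. [7]. Making the eliminated bidders valuable and the survivors cheap is familiar from lower bounds for deferred-acceptance auctions [6]. The new step is to force guarantees repeatedly, using only a few bidders each time, until the auction has promised more than its supply.

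### 1.3 The Model

There are $L$ tiers, with tier $L$ the best. Tier $t$ contains $q_t\ge1$ items, and $q$ is the total supply. Put
$$Q_t=q_t+\dots+q_L,\qquad \Lambda=\sum_{t=1}^L \frac{q_t}{Q_t}.$$
We have $\Lambda\le\min\{L,H_q\}$, where $H_q$ is the harmonic number, and $\Lambda>1$ whenever $L\ge2$. With one item per tier, $\Lambda=H_q$. With $q_t=M^{L-t}$, we have $\Lambda\to L$ as $M\to\infty$.

Each of $n$ bidders has a private type $(t,v)$, where $t$ is a tier and $v$ is any positive integer. Ties are allowed. She finds an item *acceptable* if its tier is at least $t$. Her utility for a bundle $X$ at price $p$ is $v\,c_t(X)-p$. We consider two domains.

- For *linear* bidders, $c_t(X)$ is the number of acceptable items in $X$.
- For *unit-demand* bidders, $c_t(X)$ is $1$ if $X$ contains an acceptable item and $0$ otherwise.

Both are special cases of the concave valuations of [4], so our lower bounds also apply to that larger domain.

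An *open auction* is a deterministic game on a rooted tree. At each internal node, every bidder chooses a bid from a set of permitted bids. The choices are simultaneous and are then published, so the children of the node correspond to the bid vectors. Each complete play determines an allocation and arbitrary real payments. A strategy specifies a bid at every node.

Every type of every bidder has a prescribed *sincere* strategy, and sincere play must terminate on every profile of types. The auction is *dominant-strategy* if each sincere strategy is optimal for its type against all strategies of the other bidders. It has *ratio* $\rho$ if $\mathrm{OPT}\le\rho\cdot\mathrm{ALG}$ on every profile. Here $\mathrm{ALG}$ is the welfare of sincere play and $\mathrm{OPT}$ is the maximum welfare.

To exclude the sealed-bid VCG mechanism, we consider two formats.

- In a *sequential* auction, at most one bidder has a choice at each node. Her set of bids may be infinite.
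- In a *finite-bid* auction, any number of bidders may move together, but each set of permitted bids is finite.

Sequential dominant-strategy open auctions are the standard form of deterministic OSP mechanisms; see [2] and [12, Proposition 2.5]. The finite-bid format includes the tiered clinching auction with full bid information, preceded by a round in which tiers are announced.

### 1.4 Results and Overview

Section 2 analyses the auction that sells the whole supply as one lot. Section 3 shows how an open auction comes to guarantee items to bidders. Section 4 turns this into our main result, and Section 5 gives matching auctions for unit demand. For every supply and every $n\ge q(q+2)$, the best ratio of a dominant-strategy open auction is as follows.

| | Sequential (OSP) | Finite-bid |
|---|---|---|
| Linear | exactly $\Lambda$ | between $\frac{\Lambda+1}{2}$ and $\Lambda$ |
| Unit-demand | between $\Lambda$ and $\min\{L,1+8\Lambda\}$ | between $\frac{\Lambda+1}{2}$ and $\min\{L,1+8\Lambda\}$ |

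We also bound the loss in terms of $n$, in the worst case over supplies. In both formats it is $\Theta(\log n)$ for unit-demand bidders. For linear bidders it is $\Omega(n^{1/3})$, using exponentially many items.

## 2 The Single-Lot Auction

We begin with an English auction that ignores the tiers.

> **Auction 1: The Single-Lot Auction**
> 1. Set $P=0$ and make every bidder active.
> 2. While at least two bidders are active: if some active bidder has not been asked at the current $P$, ask her whether she stays or quits; otherwise increase $P$ by one.
> 3. Sell all items to the remaining bidder for $P$.

A sincere linear bidder stays if and only if $vQ_t>P$. This is obviously dominant, as in any English auction [10]. The auction is both sequential and finite-bid.

**Theorem 1.** *For linear bidders, the single-lot auction has ratio $\Lambda$.*

*Proof.* The winner maximizes $vQ_t$, and this maximum is $\mathrm{ALG}$. A bidder who accepts an item of tier $r$ has tier $t\le r$. She therefore values it at no more than $\mathrm{ALG}/Q_t\le \mathrm{ALG}/Q_r$. Summing over the items gives $\mathrm{OPT}\le\Lambda\cdot\mathrm{ALG}$. ∎

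**Example 1.** ▶ Let $q_1=9$ and $q_2=1$, so $\Lambda=1.9$. Red has tier 1 and value $10$ per item. All other bidders have tier 2 and value $100$. The single-lot auction obtains welfare $100$, while the optimum is $190$.

A better auction must serve Red on this profile. Suppose she reveals her low value before the others have revealed anything. Then she must also be served if she instead claims a high value, whatever the others do afterwards. But the auctioneer can make only ten such promises. ◀

## 3 Guarantees in Open Auctions

We now make the reasoning of Example 1 precise. Throughout Sections 3 and 4, fix one of the two domains and a dominant-strategy open auction with finite ratio $\rho$.

For a node $z$, let $T_i(z)$ be the set of types of bidder $i$ whose sincere bids agree with the path to $z$. A profile *reaches* $z$ exactly when each bidder's type lies in her set $T_i(z)$.

### 3.1 Separating Two Types

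**Lemma 2.** *Let $y$ and $y'$ be children of the same node that differ only in the bid of bidder $i$. Suppose she has type $(t,v)$ and receives $X$ in some profile reaching $y$, and has type $(t',v')$ and receives $X'$ in some profile reaching $y'$. Suppose also that either*

*(a) $t=t'$ and $v>v'$, or (b) $t\le t'$ and $v>qv'$.*

*Then $c_t(X)\ge c_{t'}(X')$.*

*Proof.* Let $p$ and $p'$ be her two payments. Let the other bidders play as in the second profile within the subtree of $y'$, and as in the first profile everywhere else. Against these strategies, the sincere strategy of $(t,v)$ yields $(X,p)$ and that of $(t',v')$ yields $(X',p')$. Dominance for both types gives
$$v\big(c_t(X)-c_t(X')\big)\ \ge\ p-p'\ \ge\ v'\big(c_{t'}(X)-c_{t'}(X')\big).$$
In case (a) the claim follows at once. In case (b) the right side is at least $-qv'>-v$. By integrality, $c_t(X)\ge c_t(X')\ge c_{t'}(X')$. ∎

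This lemma is the only use of incentives in our lower bounds. For an OSP mechanism, the displayed inequalities also follow directly from the definition.

### 3.2 Secure and Hopeless Types

Let $N=Q_1Q_2\cdots Q_L$. For a positive integer $s$, write $[t,s]$ for the type $(t,sN/Q_t)$, and call $s$ its *score*. Until the end of Section 4 we use only these types, and we measure welfare in units of $N$. Thus the type $[t,s]$ values an acceptable item at $s/Q_t$.

Fix positive integer *quotas* $k_1,\dots,k_L$. We require that either all quotas equal $1$, or the bidders are linear and
$$k_t-1<Q_{t'}/\rho\qquad\text{for all tiers } t,t' \text{ with } t'\in\{t,t+1\}. \tag{1}$$
The main theorem uses unit quotas. Larger quotas serve only to reduce the number of bidders in Theorem 9.

**Lemma 3.** *Fix the types of all bidders other than $i$, and let $t,t'$ be tiers with $t'\in\{t,t+1\}$. If $i$ has type $[t',s]$ with $s$ sufficiently large, then her bundle $X$ satisfies $c_{t'}(X)\ge k_t$.*

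*Proof.* The others contribute at most a constant $W$. If the conclusion fails, then $\mathrm{ALG}\le W+s(k_t-1)/Q_{t'}$. With unit quotas this is bounded, while $\mathrm{OPT}\to\infty$. Otherwise $\mathrm{OPT}\ge s$, and (1) gives $\rho\cdot\mathrm{ALG}<s$ for large $s$. ∎

**Definition 4.** A type $[t,s]\in T_i(z)$ is *secure* at $z$ if bidder $i$ receives a bundle with $c_t\ge k_t$ in every profile that reaches $z$ and gives her this type. It is *hopeless* at $z$ if she receives a bundle with $c_t\le k_t-1$ in every such profile.

Both properties persist at descendants of $z$ that are consistent with the type.

A *position* consists of a node $z$ and a division of the bidders into *fixed* and *free* bidders. Each fixed bidder $i$ is assigned one type in $T_i(z)$. For each free bidder $i$, the set $T_i(z)$ must contain all but finitely many types. The *count* of the position is the number of fixed bidders whose assigned types are secure.

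**Lemma 5.** *Every position has count at most $R=\min\{q,\ \Lambda\max_t Q_t/k_t\}$.*

*Proof.* Complete the fixed types to a profile reaching $z$. The secure bidders receive disjoint non-empty bundles, so there are at most $q$ of them. Now give each item of tier $r$ the *weight* $1/Q_r$. The total weight is $\Lambda$, and a secure bidder of tier $t$ receives weight at least $k_t/Q_t$. ∎

## 4 Open Auctions Are Inefficient

We show that a small ratio lets us increase the count again and again, in contradiction to Lemma 5.

### 4.1 Forcing Another Guarantee

Divide the supply into $m$ *parcels*. For linear bidders each tier is one parcel, so $m=L$. For unit-demand bidders each item is one parcel, so $m=q$. In both cases, the type $[t,s]$ values a parcel of tier $t$ at $s$ times its weight. Define
$$\eta=\sum_{t=1}^L\frac{k_t-1}{Q_t},\qquad 
\Gamma=\begin{cases}\Lambda&\text{if the auction is sequential,}\\ (\Lambda+1)/2&\text{otherwise.}\end{cases}$$
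Suppose that for each parcel we have at most one hopeless bidder, of the parcel's tier and with score at most $s$. Then these bidders together contribute welfare at most $\eta s$. With unit quotas they contribute nothing.

**Lemma 6.** *Suppose the auction is sequential or finite-bid, and $\rho(1+\eta)<\Gamma$. Take a position with at least $2m$ free bidders. Then, for some $a\ge1$, there is a position whose count is larger by at least $a$ and which has at most $am$ fewer free bidders.*

*Proof.* Let $W$ be the sum of the fixed bidders' values for the entire supply. Choose an integer $s_0$ so large that, for every free bidder, all types of score at least $s_0$ are consistent with the starting node, and
$$\rho\big((1+\eta)s+1+W\big)<\Gamma s\qquad\text{for all } s\ge s_0. \tag{2}$$

We walk down the tree through a sequence of positions. A fixed bidder keeps her type and bids sincerely. Every parcel starts *vacant* and may later be *filled*. At the current node $z$ we maintain two invariants.

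- **(I1)** The bidders fixed during the walk correspond one-to-one to the filled parcels. The bidder for a parcel of tier $t$ has type $[t,s_0]$, and this type is hopeless.
- **(I2)** Some parcel is vacant. If a parcel of tier $t$ is vacant, then $[t,s]\in T_i(z)$ for every free $i$ and every $s\ge s_0$.

In particular, at most $m-1$ bidders have been fixed during the walk. Call a bid of a free bidder her *main bid* at $z$ if all but finitely many of her types make it. There are three cases.

**Case 1: $z$ is a leaf.** Take a free bidder. She receives the same bundle in every profile reaching $z$. By Lemma 3, a type of sufficiently high score is secure for her. Fix her to this type and stop, with $a=1$.

**Case 2: the set $J$ of free bidders with no main bid is non-empty.** For $i\in J$, call a tier *settled* if all but finitely many of her types in that tier make the same bid. If some tier $t$ is unsettled, put $t'=t$. Otherwise, two consecutive tiers $t$ and $t'=t+1$ settle on different bids.

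Suppose first that the auction is sequential, so $J=\{i\}$ and nobody else has a choice. Take any types for the others that are consistent with $z$. Choose a type of tier $t'$ in $T_i(z)$ that is high enough for Lemma 3. If $t'=t+1$, choose one that makes the settled bid. There are arbitrarily high types of tier $t$ that bid differently from it. By Lemma 2(b), a sufficiently high one is secure at the child to which it leads. Fix $i$ to this type and stop, with $a=1$.

Now suppose that the auction is finite-bid. Each $i\in J$ has two distinct bids $\beta_i$ and $\beta_i'$ that are made by infinitely many types of her tiers $t$ and $t'$, respectively. Let $y$ be the child at which each $i\in J$ bids $\beta_i$ and the other free bidders make their main bids.

For a given $i\in J$, take types for the others that are consistent with $y$. By Lemma 3, a sufficiently high type of tier $t'$ that bids $\beta'_i$ obtains $c_{t'}\ge k_t$ against them. By Lemma 2(b), every sufficiently high type of tier $t$ that bids $\beta_i$ is then secure at $y$. Fix each $i\in J$ to such a type and stop, with $a=|J|$. We have used at most $m-1+a\le am$ free bidders.

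**Case 3: every free bidder has a main bid.** For a free bidder $i$ and a tier $t$ containing a vacant parcel, let $\tau(i,t)$ be the least $\tau\ge s_0$ such that all types $[t,s]$ with $s\ge\tau$ make her main bid.

Match free bidders to vacant parcels greedily. At each step take an unmatched bidder $i$ and an unmatched vacant parcel, of tier $t$, for which $\tau(i,t)$ is largest. Continue as long as there is such a pair with $\tau(i,t)>s_0$.

We will choose a score $s\ge s_0$ that is less than $\tau(i,t)$ for every matched pair. We then fix each matched bidder to the type $[t,s]$, where $t$ is the tier of her parcel. Let $y$ be the child at which these types bid sincerely and the unmatched free bidders make their main bids.

*Claim. Either the lemma holds with $a=1$, or all the newly fixed types are hopeless at $y$.*

Suppose the type $[t,s]$ of a matched bidder $i$ is not hopeless at $y$. By the minimality of $\tau(i,t)>s_0$, the types $[t,\tau(i,t)-1]$ and $[t,\tau(i,t)]$ make different bids. Hence some type $[t,s']$ with $s'>s$ bids differently from $[t,s]$. It lies in $T_i(z)$ by (I2). Change the type of $i$ alone to $[t,s']$. This leads to a sibling of $y$, where $[t,s']$ is secure by Lemma 2(a). We have used at most $m$ free bidders, so the claim is proved.

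We may therefore assume that the newly fixed types are hopeless. The choice of $s$ depends on the matching.

*Case 3a: some vacant parcel is unmatched.* Take $s=s_0$, declare the matched parcels filled, and continue from $y$. The claim gives (I1). The greedy matching stopped because $\tau(j,t)=s_0$ for every unmatched bidder $j$ and the tier $t$ of every unmatched vacant parcel. This gives (I2).

*Case 3b: every vacant parcel is matched.* We derive a contradiction. Let the last matched pair have tier $t^*$ and threshold $\tau^*$, and take $s=\tau^*-1$. By the greedy rule, every matched pair has threshold at least $\tau^*$, and every unmatched free bidder $j$ has $\tau(j,t^*)\le\tau^*$.

Let $A$ and $B$ be the sets of parcels that are filled and vacant at $z$, respectively. For a set $S$ of parcels, let $w(S)$ be its weight. Let $g(S)$ be the number of items of tier at least $t^*$ in $S$, divided by $Q_{t^*}$. Then
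$$w(A)+w(B)=\Lambda,\qquad g(A)+g(B)=1. \tag{3}$$
At least $m$ bidders are free at both $z$ and $y$. Consider two profiles.

In the first, every bidder who is free at $z$ has type $[t^*,s_0]$. By (I2), this profile reaches $z$. The free bidders accept only $Q_{t^*}$ items, so together they contribute at most $s_0$. Thus $\mathrm{ALG}\le W+\eta s_0+s_0$. On the other hand, we could give each parcel of $A$ to its hopeless bidder and the parcels of $B$ to distinct free bidders. So $\mathrm{OPT}\ge(w(A)+g(B))s_0$, and (2) yields
$$w(A)+g(B)<\Gamma. \tag{4}$$

In the second profile, the matched bidders have their new types of score $s$, and the unmatched free bidders have type $[t^*,s+1]$. The latter make their main bids, so this profile reaches $y$. Hence $\mathrm{ALG}\le W+\eta s+(s+1)$. We could give each parcel of $B$ to its matched bidder and the parcels of $A$ to distinct free bidders. So $\mathrm{OPT}\ge(w(B)+g(A))s$, and (2) yields
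$$w(B)+g(A)<\Gamma. \tag{5}$$

If $\Gamma=(\Lambda+1)/2$, adding (4) and (5) contradicts (3). If the auction is sequential, only one bidder can have a threshold above $s_0$, so $B$ is a single parcel of tier $t^*$. Then $g(B)=w(B)$, and (4) reads $\Lambda<\Lambda$.

It remains to show that Case 3a cannot occur forever. If it did, the set of fixed bidders would eventually stop changing, and a parcel of some tier $t$ would stay vacant. Give all bidders who stay free the type $[t,s_0]$. By (I2), the resulting profile reaches every node of an infinite path. This is impossible, because sincere play terminates. ∎

### 4.2 Exhausting the Supply

**Corollary 7.** *If the auction is sequential or finite-bid and $n\ge m(R+2)$, then $\rho\ge\Gamma/(1+\eta)$.*

*Proof.* Suppose not. Start at the root with all bidders free, and apply Lemma 6 repeatedly. A position of count $c$ obtained in this way has at least $n-mc$ free bidders. By Lemma 5 this is at least $n-mR\ge2m$, so Lemma 6 applies again. The count therefore grows without bound, contradicting Lemma 5. ∎

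**Theorem 8.** *Fix any supply, and let there be $n\ge L(q+2)$ linear bidders or $n\ge q(q+2)$ unit-demand bidders. A dominant-strategy open auction has ratio at least $\Lambda$ if it is sequential, and at least $(\Lambda+1)/2$ if it is finite-bid.*

*Proof.* Apply Corollary 7 with unit quotas, so that $\eta=0$ and $R\le q$. ∎

Together with Theorem 1, this shows that for every supply and enough linear bidders, selling a single lot is optimal among deterministic OSP auctions. For linear bidders, a loss of order $L$ already arises when $n$ is polynomial in $L$.

**Theorem 9.** *Let $L\ge2$, take the supply with $Q_t=2^{L-t}$, and let there be $n\ge2L^3$ linear bidders. Every sequential or finite-bid dominant-strategy open auction has ratio at least $L/6$. Hence the worst-case ratio for $n$ linear bidders is $\Omega(n^{1/3})$.*

*Proof.* Here $\Lambda=(L+1)/2$, so $\Gamma>L/4$. Suppose $\rho<L/6$, and take $k_t=\lceil Q_t/(2L)\rceil$. For $t'\in\{t,t+1\}$ we have
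$$k_t-1<\frac{Q_t}{2L}\le\frac{Q_{t'}}{L}<\frac{Q_{t'}}{\rho},$$
so (1) holds. Moreover $\eta<1/2$ and $R\le2L\Lambda=L(L+1)$, so $m(R+2)\le 2L^3$. Corollary 7 gives $\rho>L/6$, a contradiction. ∎

## 5 Matching Auctions for Unit-Demand Bidders

A single lot is of little use to a unit-demand bidder, so we need different auctions. The two below are sequential and ask only yes-or-no questions. Payments are non-negative, and a sincere bidder never has negative utility. Each sale is final when it is made, and the buyer then leaves.

To prove dominance, we check at each decision that the worst outcome of sincere play is at least as good as the best outcome of the other answer.

### 5.1 The Optimal Ratio for $L$ Tiers Is $L$

Call a tier $r$ a *peak* if $q_r>q_{r'}$ for all $r'>r$. In particular, $L$ is a peak. Put $b_t=\max_{r\ge t}q_r$. This is the supply of the lowest peak that a bidder of tier $t$ accepts.

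> **Auction 2: The Peak Auction**
> 1. Set $P=0$ and make every bidder active.
> 2. For each peak $r$, in increasing order:
>    - While more than $q_r$ bidders are active: if some active bidder has not been asked at the current $P$, ask her whether she stays or quits; otherwise increase $P$ by one.
>    - Offer each active bidder in turn an item of tier $r$ at price $P/q_r$. Those who decline remain active.

A sincere bidder of type $(t,v)$ stays if and only if $vb_t>P$. She buys the first acceptable item offered to her.

**Theorem 10.** *For unit-demand bidders, the peak auction is OSP and has ratio $L$.*

*Proof.* The clock advances only after every active bidder has agreed to stay. So a sincere active bidder always has $vb_t\ge P$, and sincere play terminates. Her first acceptable offer costs $P/b_t\le v$, so her utility is non-negative. It is therefore safe for her to stay, or to decline an unacceptable item, since the other answer gives at most zero.

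When the clock is at $P$, every present or future acceptable offer costs at least $P/b_t$. Thus she loses nothing by quitting when $vb_t\le P$, or by taking her first acceptable offer. This proves OSP.

Every sincere bidder either quits or buys, because all accept tier $L$. If nobody quits, the outcome is efficient. Otherwise, let $P$ be the clock and $r$ the current peak when the last bidder quits. Define $p_t=P/b_t$, which is non-decreasing in $t$. Every bidder $(t,v)$ who quits has $v\le p_t$.

At least $q_r$ bidders are active after the last quit, and all of them buy. None accepts a peak below $r$, so each has $v\ge p_t\ge P/q_r$. In particular, $\mathrm{ALG}\ge P$. A bidder $(t,v)$ values an item of tier $t'\ge t$ at no more than $p_{t'}+\max\{v-p_t,0\}$. Writing $(t_i,v_i)$ for the type of bidder $i$, we obtain
$$\mathrm{OPT}\ \le\ \sum_{t=1}^Lq_tp_t+\sum_{i=1}^n\max\{v_i-p_{t_i},0\}\ \le\ LP+(\mathrm{ALG}-P)\ \le\ L\cdot\mathrm{ALG}.$$
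For the second inequality, note that $q_t\le b_t$, quitters contribute zero, and each buyer contributes at most her value. Moreover, at least $q_r$ buyers contribute at most their value minus $P/q_r$. ∎

Since $\Lambda$ can be arbitrarily close to $L$, Theorems 1, 8 and 10 give the following.

**Corollary 11.** *For both linear and unit-demand bidders, the supremum of the optimal deterministic OSP ratio, over all $n$ and all supplies with $L$ tiers, is exactly $L$.*

### 5.2 A Ratio of $O(\Lambda)$ for Every Supply

With one item per tier, $L$ is exponentially larger than $\Lambda$. To close this gap we use personalized offers.

Number the items $1,\dots,q$ from best to worst. A bidder of tier $t$ accepts the items $1,\dots,d$, where $d=Q_t$. Let $K$ be the largest integer with $2^{K+1}-1\le q$.

For $0\le h\le K$, a *ticket of depth $h$* is a pair $(j,p)$, where $j$ is an item with $2^h\le j<2^{h+1}$ and $p=2^e$ for some $e\in\mathbb Z$. Redeeming the ticket means buying item $j$ at price $p$. We identify the ticket with the interval $[jp,(j+1)p)$, whose length is its price.

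The tickets of any one depth partition $(0,\infty)$. For $h\ge1$, the ticket $(j,p)$ is contained in its *parent* $(\lfloor j/2\rfloor,2p)$, which has depth $h-1$. At any moment, the *frontier* $x$ is the maximum of $1$ and the right endpoints of all tickets that have ever been held.

> **Auction 3: The Ticket Auction**
> 1. Make every bidder active, with no ticket.
> 2. For $h=K,K-1,\dots,0$:
>    - While some active bidder has no ticket, or two hold tickets for the same item:
>      - Select a bidder with no ticket if there is one. Otherwise take two tickets for the same item, cancel the cheaper one (breaking ties by index), and select its holder.
>      - Offer her the ticket of depth $h$ that contains $x$. She takes it or quits.
>    - Ask each active bidder in turn whether she redeems her ticket. If she does not, it is replaced by its parent; when $h=0$, she leaves instead.

No item is sold twice, since tickets redeemed at the same depth name distinct items and different depths use disjoint sets of items.

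A bidder *likes* the ticket $(j,p)$ if $j\le d$ and $p\le v$. A sincere bidder takes an offered ticket if and only if she likes it or one of its ancestors. She redeems her ticket if and only if she likes it. So a sincere holder always likes her ticket or one of its ancestors, and at depth $0$ she redeems it.

**Lemma 12.** *Let $\hat v$ be the largest power of two not exceeding $v$, and let $x_h=\min\{d+1,2^{h+1}\}\,\hat v$. The union of the tickets of depth at most $h$ that the bidder likes is $(0,x_h)$. Consequently, she takes an offer at depth $h$ if and only if $x<x_h$.*

*Proof.* Put $D=\min\{d,2^{h+1}-1\}\ge1$. The tickets in question are those with $j\le D$ and $p\le\hat v$. For a fixed $p$, their union is $[p,(D+1)p)$, which contains $[p,2p)$. Taking the union over $p$ proves the first statement. The second follows because the tickets of depth at most $h$ that contain $x$ are exactly the offered ticket and its ancestors. ∎

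Each offer either removes a bidder or moves $x\ge1$ to the next endpoint of depth $h$. By Lemma 12, sincere play therefore terminates.

**Lemma 13.** *Under sincere play, the tickets that are currently held or already redeemed always cover $[\max\{1,x/2\},\,x)$.*

*Proof.* Initially the interval is empty. A newly taken ticket contains the old frontier, so it covers the extension of the interval. A parent contains the ticket it replaces, which began before the old frontier, so it too covers any extension. Redemption does not change the covered set.

Finally, suppose $(j,p)$ is cancelled because another bidder holds $(j,p')$ with $p'\ge p$. If $p'=p$, the same interval remains covered. Otherwise $(j+1)p\le(j+1)p'/2\le x/2$, so the cancelled ticket was not needed. ∎

**Theorem 14.** *For unit-demand bidders, the ticket auction is OSP and has ratio $1+8\Lambda$.*

*Proof.* A sincere bidder redeems only tickets she likes, so her utility is non-negative. It is therefore safe to take a ticket, or to refuse to redeem one she does not like.

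Suppose sincere play tells her to quit at depth $h$, so $x\ge x_h$. Every ticket she could hold after deviating has depth at most $h$ and contains a point at least $x$. By Lemma 12 she likes none of them, so she cannot gain.

Suppose it tells her to redeem $(j,p)$ at depth $h$. Every ticket $(j',p')$ that she could hold later has smaller depth, so it lies below $2^hp'$. It also contains a point at least $jp\ge2^hp$. Hence $p'>p$, and again she cannot gain. This proves OSP.

For the ratio, consider a bidder who quits at depth $h$. We claim that $d<2^{h+2}$. For $h=K$, this follows from the choice of $K$. For $h<K$, she refused to redeem a ticket of depth $h+1$ although she liked a more expensive ancestor. Its item $j$ was therefore unacceptable, so $d<j<2^{h+2}$.

It follows that $x_h\ge(d/2)(v/2)$. Also $x_h\ge2$. By Lemma 12, the final frontier $x$ is at least $x_h$. No tickets are held at the end, so by Lemma 13 the redeemed tickets cover $[x/2,x)$. Their total length is the revenue, which is at most the welfare. Therefore
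$$\mathrm{ALG}\ \ge\ x/2\ \ge\ vd/8\ =\ vQ_t/8 .$$
So a bidder who quits values any item of tier $r$ at no more than $8\,\mathrm{ALG}/Q_r$. In an optimal allocation, such bidders contribute at most $8\Lambda\cdot\mathrm{ALG}$. The auction serves all other bidders, so they contribute at most $\mathrm{ALG}$. ∎

**Corollary 15.** *For $n$ unit-demand bidders, the optimal ratio of a sequential or finite-bid dominant-strategy open auction is $\Theta(\log n)$ in the worst case over supplies.*

*Proof.* Some optimal allocation uses only the best $\min\{n,q\}$ items. Running the ticket auction on these gives ratio $1+8H_n$. For the lower bound, apply Theorem 8 with $\lfloor\sqrt{n+1}\rfloor-1$ tiers of one item each. ∎

We close with the limits of these results. Determinism is necessary for the lower bounds: Ron and Schoepflin [13] give distributions over OSP auctions with ratio $4$ for additive bidders and $e$ for unit-demand bidders, measured by expected welfare. Unbounded values are necessary for the finite-bid bound, since with a known maximum value the sealed-bid VCG mechanism is a single finite-bid round. Our upper bounds cover linear and unit-demand bidders, and we do not claim that the lower bounds are tight for general concave valuations. We also leave open whether simultaneous finite bids can improve on the ratio $\Lambda$ when there are many bidders.
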